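# Bidirectional asymptotics for causal excursion effects under unmeasured participant-level confounding: the sharp rate condition

Claude

*Autonomous unpublished manuscript*

**Summary.** Observational mobile health studies follow $n$ participants over $T$ decision points. Liu, Qian, Bell and Chakraborty (2024) proposed a doubly robust estimator of causal excursion effects on zero-inflated counts. Their limit theorem requires that every confounder be measured and that the product $r_pr_\mu$ of two nuisance errors be $o\{(nT)^{-1/2}\}$. We extend the theorem to studies in which unmeasured traits affect treatment, outcome and availability, with arbitrary feedback over time. We keep their estimating function and adjust the outcome fit by a forward and a backward pass through each record. The product is then replaced by
$$\Delta=r_pr_\mu+(b\,r_\mu/T)^{1/2}+b\log(eT)/T,$$
where $b$ is the accuracy to which one record determines a trait. Pairs of observationally equivalent models show that all three terms are unavoidable, including the logarithm. Without hidden traits $b=0$, and the product condition is recovered. We also correct the limiting variance for marginal effects and give a confidence interval that is valid as either $n$ or $T$ grows.

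## 1. INTRODUCTION

Mobile health (mHealth) apps prompt the same person many times. The short-term value of a prompt is measured by the causal excursion effect (Boruvka et al., 2018; Qian et al., 2021). A micro-randomized trial identifies this effect by design. In observational data, however, a trait such as motivation may influence who receives prompts, how much they engage and when they leave.

Building on Yu et al. (2023), Liu et al. (2024) introduced the DR-EMEE-NonP estimator. Their Theorem 3 asserts asymptotic normality as either $n$ or $T$ grows, under a product-rate condition on the nuisance fits. Shi and Dempsey (2025) relaxed the moment and complexity conditions, and Cheng et al. (2026) studied efficiency. All three papers assume that the observed history contains every confounder. Cui et al. (2026) instead use proxies for the missing confounders.

Hidden traits are a classical subject in panel data. Quasi-differencing removes a multiplicative trait from a complete panel with a parametric mean and a common effect (Wooldridge, 1997). In other models with feedback, identification can fail for fixed $T$ (Chamberlain, 2022; Bonhomme, Dano and Graham, 2023, 2025). Estimating each trait typically leaves a bias of order $1/T$, which motivates bias corrections and higher-order orthogonal moments (Hahn and Newey, 2004; Bonhomme et al., 2026).

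Two papers are closest to our setting. Blackwell and Yamauchi (2021) obtain $n^{1/2}$-inference for marginal structural models, assuming a parametric fixed-effects propensity score, mixing and $n\asymp T$. Czarnowske and Stammann (2026) allow response to depend on past outcomes in fixed-effects M-estimation, but leave average effects open.

This article makes two contributions. First, we prove bidirectional asymptotics with hidden traits under a single rate condition on $\Delta$. The nuisance analysis needs no mixing, stationarity or entropy condition. Second, we prove that no estimator can improve on $\Delta$.

Section 2 gives an example and Section 3 defines the estimand. Section 4 presents the estimator and theorems, and Section 5 discusses their limits. Proofs are in the appendices.

## 2. MOTIVATING EXAMPLE: HIDDEN ENGAGEMENT

The Drink Less trial analyzed by Liu et al. (2024) recorded screen views for 349 people over 30 days. Imagine similar data collected without randomization. Suppose that unrecorded motivation $U$ multiplies both the chance of opening the app and the mean number of views once it is open. The mean count under treatment $a$ then has the form $\alpha_a(U)g_a(H_t)$, where $H_t$ is the history.

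If $U$ also affects prompting, both nuisance functions contain person-specific parameters, with estimation errors of order $T^{-1/2}$. The product of these errors is $o\{(nT)^{-1/2}\}$ only when $n=o(T)$. Studies shaped like Drink Less have $n$ much larger than $T$.

## 3. CAUSAL EXCURSION EFFECT: A REVIEW

### 3.1 Notations

Participants are independent and identically distributed, with a law that may depend on $(n,T)$. Put $N=nT$ and $\ell=\log(eT)$. We write $\mathbb P_N$ for the average over all participants $i$ and decision points $t$, and usually omit $i$.

The history $H_t$ determines the availability $I_t\in\{0,1\}$, a moderator vector $S_t$ of fixed dimension, and a context $Z_t\in\{1,\dots,K\}$. The treatment $A_t\in\{0,1\}$ is followed by the proximal outcome $Y_t\ge0$, and both enter $H_{t+1}$. The unobserved variable $U$ may take values in any space. On $\{I_t=1\}$, define
$$p_t=\Pr(A_t=1\mid H_t,U),\qquad \mu_{a,t}=\mathbb E(Y_t\mid A_t=a,H_t,U),$$
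and let $\pi_{1,t}=p_t$ and $\pi_{0,t}=1-p_t$.

### 3.2 Causal Excursion Effect

We adopt the marginal model of Liu et al. (2024). For every $t$,
$$\log\frac{\mathbb E\{Y_t(\bar A_{t-1},1)\mid S_t,I_t=1\}}{\mathbb E\{Y_t(\bar A_{t-1},0)\mid S_t,I_t=1\}}=S_t^\top\beta_0. \tag{1}$$
Here $Y_t(\bar A_{t-1},a)$ is the potential outcome under the observed earlier treatments followed by $a$. The parameter lies in a fixed compact convex set $\Theta$ and is bounded away from its boundary.

### 3.3 Identification

**Assumption 1 (Consistency and latent ignorability).** Observed variables agree with their potential values under the treatments received. Given $(H_t,U)$, the treatment $A_t$ is independent of all later potential variables.

**Assumption 2 (Positivity and moments).** For constants $\kappa\in(0,1/2]$ and $C_0\ge1$, on $\{I_t=1\}$ we have $\kappa\le p_t\le1-\kappa$, $\|S_t\|\le C_0$ and $\mathbb E(Y_t^4\mid A_t,H_t,U)\le C_0$.

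The usual sequential ignorability is the case of constant $U$. Fix a numerator probability $\tilde p_t(S_t)$ and put $v_t=\tilde p_t(1-\tilde p_t)$. The DR-EMEE-NonP estimating function can be written as
$$\psi_t(\beta)=I_tv_tS_t\big(e^{-S_t^\top\beta}\Gamma_{1,t}-\Gamma_{0,t}\big),\qquad 
\Gamma_{a,t}=\mu_{a,t}+\frac{1(A_t=a)}{\pi_{a,t}}(Y_t-\mu_{a,t}). \tag{2}$$
By Assumption 1, the two means in (1) equal $\mathbb E(\mu_{a,t}\mid S_t,I_t=1)$, so $\mathbb E\psi_t(\beta_0)=0$. We call (2) the oracle score, because its nuisance functions involve $U$.

## 4. ESTIMATION UNDER PARTICIPANT-LEVEL CONFOUNDING

### 4.1 Working Fits

Split the participants into a bounded number of folds. A single fold is allowed. At time $t$ the analyst supplies three quantities for each participant:

- a propensity fit $\hat p_t\in[\kappa,1-\kappa]$, which defines $\hat\pi_{a,t}$;
- an outcome fit $\hat f_{a,t}\in[-C_0,C_0]$;
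- a loading $\hat g_{a,t}\in[1/C_0,C_0]$.

They may be computed by any method from the other folds and from the histories $H_t$ in the participant's own fold.

**Assumption 3 (Nuisance errors).** There are a known $\omega\in[0,C_0]$, unknown functions $\alpha_{a,j}(U)\in[-\omega,\omega]$ and numbers $r_p,r_\mu\in[0,1]$ such that, with
$$e_{a,t}=\mu_{a,t}-\hat f_{a,t}-\alpha_{a,Z_t}(U)\,\hat g_{a,t},$$
we have $\mathbb E\,\mathbb P_NI_t(\hat p_t-p_t)^2\le r_p^2$ and $\mathbb E\,\mathbb P_NI_te_{a,t}^2\le r_\mu^2$ for $a=0,1$.

Taking $\hat f=0$ gives the multiplicative traits of Section 2, and $\hat g=1$ gives additive traits. The setting of Liu et al. (2024) is $\omega=0$ with $U$ constant.

**Assumption 4 (Availability).** If $\omega>0$, each visit count $M_j=\sum_tI_t1(Z_t=j)$ satisfies $\Pr(1\le M_j\le m)\le C_0m/T$ for all $m\ge1$.

With one context, this allows dropout at a hazard of order $1/T$. Subject to this bound, availability and context may depend on $U$ and the entire past in any way. Define
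$$b=\min\{\omega,\;T^{-1/2}+r_\mu\ell^{1/2}\},\qquad 
\Delta=r_pr_\mu+\Big(\frac{b\,r_\mu}{T}\Big)^{1/2}+\frac{b\,\ell}{T}. \tag{3}$$

### 4.2 A Forward–Backward Doubly Robust Estimator

Let $\varphi$ be a Hilbert-space feature map with $\langle\varphi(z),\varphi(z')\rangle=\exp(z^\top z')$, and put $\varphi_t=v_t\varphi(S_t)$. The procedure uses only these inner products. Set $c_0=C_0e^{C_0^2/2}/\kappa$ and $k=32c_0/\kappa$. For a tuning parameter $L\ge2k^2$, define
$$w(x)=\min\{L,\max(2L-x,k^2)\},\qquad u(x)=k^3\{1/w(x)-1/L\}.$$
The function $u$ is nondecreasing, vanishes for $x\le L$, and lies in $[k/2,k]$ for $x\ge2L$.

For each participant, arm $a$ and context $j$, put
$$J_t=I_t1(Z_t=j),\quad B_t=J_t1(A_t=a),\quad Y_t^*=\frac{Y_t-\hat f_{a,t}}{\hat g_{a,t}},\quad \xi_t=\hat g_{a,t}\Big(J_t-\frac{B_t}{\hat\pi_{a,t}}\Big)\varphi_t .$$

1. **Forward pass.** Starting from $D_0=0$, and with $0/0=0$, compute
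$$\gamma_t=u(\|D_{t-1}\|)/\|D_{t-1}\|,\qquad D_t=(1-\gamma_tB_t)D_{t-1}+\xi_t .$$
2. **Backward pass.** Let $\theta_T$ be the mean of $Y_t^*$ over the times with $B_t=1$, truncated to $[-\omega,\omega]$. Set it to zero if there are no such times. For $t=T,\dots,1$, compute
$$\theta_{t-1}=\theta_t+\gamma_tB_t(Y_t^*-\theta_t).$$
3. **Outcome fit.** When $J_t=1$, set $\hat\mu_{a,t}=\hat f_{a,t}+\theta_t\hat g_{a,t}$.

Substituting $\hat\mu$ and $\hat\pi$ in (2) gives $\hat\Gamma_{a,t}$ and $\hat\psi_t$. The estimator $\hat\beta$ minimizes over $\Theta$ the criterion
$$\mathbb P_NI_tv_t\big(e^{-S_t^\top\beta}\hat\Gamma_{1,t}+S_t^\top\beta\,\hat\Gamma_{0,t}\big),$$
whose gradient is $-\mathbb P_N\hat\psi_t(\beta)$. Denote its Hessian by $\hat G(\beta)$. When $\omega=0$ we take $L=\infty$, meaning $u\equiv0$. Then $\theta_t\equiv0$, and the estimating equation is that of DR-EMEE-NonP.

The vector $D_t$ records the running imbalance of the inverse probability weights. The backward pass amounts to repaying this imbalance with later outcomes, so that only $D_T$ is exposed to the error in the estimated trait. Keeping the imbalance of order $L$ perturbs the weights by about $1/L$, and this perturbation multiplies $r_\mu$. The trade-off produces the middle term of $\Delta$.

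The construction draws on earlier ideas. Removing a trait by means of future outcomes underlies the forward deviations of Arellano and Bover (1995). Fitting the two nuisances on different data follows Newey and Robins (2018). Predictable corrective weights appear in Deshpande et al. (2018), and potential functions for online balancing in Spencer (1977).

**Theorem 1 (Comparison with the oracle).** *Under Assumptions 2–4, for all $n$ and $T$,*
$$\mathbb E\sup_{\beta\in\Theta}\Big\{\|\mathbb P_N(\hat\psi_t-\psi_t)(\beta)\|+\|\partial_\beta\mathbb P_N(\hat\psi_t-\psi_t)(\beta)\|\Big\}
\le C\Big\{\frac{r_p+r_\mu}{N^{1/2}}+r_pr_\mu+\frac{r_\mu+N^{-1/2}}{L}+\frac{b(L+\ell)}{T}\Big\}. \tag{4}$$
*The last term is zero if $\omega=0$. The constant depends only on $\kappa$, $C_0$, $K$, $\Theta$ and the number of folds.*

The proof is in Appendix A. From now on, take
$$L=\max\big[2k^2,\{T(r_\mu+N^{-1/2})/b\}^{1/2}\big].$$
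The right side of (4) is then at most a constant times
$$\rho=(r_p+r_\mu)N^{-1/2}+\Delta+(\Delta N^{-1/2})^{1/2}. \tag{5}$$

### 4.3 Bidirectional Asymptotics

The last assumption concerns only the oracle. Let $\Psi=\sum_t\psi_t(\beta_0)$ be one participant's total score, and put $\bar G(\beta)=\mathbb P_NI_tv_tS_tS_t^\top e^{-S_t^\top\beta}\mu_{1,t}$.

**Assumption 5 (Oracle regularity).** As $N\to\infty$:

(i) $\bar G(\beta_0)$ converges in probability to a constant positive definite matrix $G$.

(ii) For some scale $s\ge T^{1/2}$ with $\varepsilon_N=s/(Tn^{1/2})\to0$, the variables $\|\Psi\|^2/s^2$ are uniformly integrable and $\operatorname{var}(\Psi)/s^2\to\Sigma$. Along subsequences with $n$ bounded, $\Psi/s\to\operatorname{MVN}(0,\Sigma)$ in distribution.

The usual case is $s^2=T$, for which $\varepsilon_N=(nT)^{-1/2}$.

**Theorem 2 (Bidirectional asymptotics with hidden traits).** *Suppose that model (1) and Assumptions 1–5 hold, and let $nT\to\infty$ in any manner.*

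*(a) If $\Delta\to0$, then $\hat\beta-\beta_0=O_P(\varepsilon_N+\Delta)$.*

*(b) If $r_p+r_\mu\to0$ and $\Delta=o(\varepsilon_N)$, then*
$$(\hat\beta-\beta_0)/\varepsilon_N\to\operatorname{MVN}(0,G^{-1}\Sigma G^{-1})\quad\text{in distribution.}$$

*(c) In the setting of (b), suppose that $n\ge2$, and fix $\lambda$ with $\lambda^\top G^{-1}\Sigma G^{-1}\lambda>0$. Put $\hat\Psi_i=\sum_t\hat\psi_{it}(\hat\beta)$ and*
$$\mathrm{se}^2=\frac{1}{n(n-1)T^2}\sum_{i=1}^n\{\lambda^\top\hat G(\hat\beta)^{-1}\hat\Psi_i\}^2 .$$
*The interval for $\lambda^\top\beta_0$ based on $\lambda^\top\hat\beta$, $\mathrm{se}$ and the $t_{n-1}$ distribution has asymptotically exact coverage.*

The proof is in Appendix B. The use of $t_{n-1}$ with few long records follows Hansen (2007).

**Remark 1.** If $\omega=0$ and $s^2=T$, the rate condition is $r_pr_\mu=o(N^{-1/2})$. This is Assumption 5 of Liu et al. (2024), in mean-square form. Out-of-sample fitting replaces their entropy condition, and a fourth moment replaces their bound on the outcome.

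**Remark 2.** Assumption 5(ii) holds when $T$ and the law are fixed. It also holds with $s^2=T$ under the conditional model $\mu_{1,t}=e^{S_t^\top\beta_0}\mu_{0,t}$, provided that $\mathbb P_N\mathbb E\{\psi_t(\beta_0)\psi_t(\beta_0)^\top\mid H_t,U\}\to\Sigma$ in probability. The scores are then martingale differences with bounded conditional fourth moments, so the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). In this case we recover the variance of Liu et al. (2024).

For marginal effects, that variance omits serial covariances. Let $X=\pm1$ be a fair, observed baseline covariate. Given $X$, let the decision points be independent, with $I_t=S_t=1$, $p_t=\tilde p_t=\mu_{0,t}=1/2$ and $\mu_{1,t}=1/2+X/4$. Then $\beta_0=0$ and $\mathbb E(\psi_t\mid X)=X/16$. Thus $\operatorname{var}(\Psi)/T$ exceeds the average of $\mathbb E\psi_t^2$ by $(T-1)/256$.

**Remark 3.** Suppose that $p_t$ and $\mu_{a,t}$ are arbitrary time-invariant functions of $(Z_t,U)$. Take $\hat f=0$, $\hat g=1$ and $\omega=C_0$. Let $\hat p_t$ be the truncated proportion treated at the participant's earlier visits to the same context, or $1/2$ at the first visit.

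Given $U$, treatments at successive visits to a context are independent Bernoulli variables. Summing the variances of their running means gives $r_p^2=O(\ell/T)$, while $r_\mu=0$. When $s^2=T$, Theorem 2 therefore gives $(nT)^{1/2}$-normality for
$$n=o(T^2/\ell^2),$$
in place of the range $n=o(T)$ of Section 2. When $s\asymp T$, as with person-specific effects, the range is $n=o(T^3/\ell^2)$.

**Remark 4.** The middle term of $\Delta$ can be the binding one. Suppose that $\omega=1$, $n\ge T$, $r_p\asymp(\ell/T)^{1/2}$ and $r_\mu\asymp N^{-2/5}$. Then $\Delta=o(N^{-1/2})$ exactly when $n=o(T^{3/2})$.

### 4.4 Sharpness of the Rate Condition

**Theorem 3 (No term can be removed).** *There are absolute constants $c>0$, $C_0$ and $T_0$ with the following property. Let $T\ge T_0$, $\omega,r_\mu\in[0,1]$ and $(\ell/T)^{1/2}\le r_p\le1$. Then there are two laws $P$ and $P'$ with binary outcomes such that:*

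*(a) both satisfy model (1) and Assumptions 1–4, with $S_t=1$, $K=1$, $\kappa=1/4$, $\tilde p_t=1/2$ and the same fixed functions of $H_t$ as working fits;*

*(b) they give the same distribution of the observed data;*

*(c) their excursion effects differ by at least $c\Delta$.*

*If $N\to\infty$ and $N^{1/2}\Delta$ stays away from zero, both laws also satisfy Assumption 5 with $s^2=T$ along a subsequence.*

The proof is in Appendix C. Any estimator has the same distribution under $P$ and $P'$. It therefore errs by at least $c\Delta/2$, with probability at least $1/2$, under one of them. Moreover, its $N^{1/2}$-scaled errors under the two laws differ by a shift of at least $cN^{1/2}\Delta$. They cannot both have centered normal limits unless $\Delta=o(N^{-1/2})$.

**Remark 5.** The lower limit on $r_p$ is the order attained by running proportions in Remark 3. As in Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), sharpness refers to a class specified by the errors of given fits. Those papers establish the product term for independent, unconfounded data. The new content of Theorem 3 is the other two terms.

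## 5. DISCUSSION

Bidirectional asymptotics for excursion effects extends to hidden participant traits, and (3) gives the cost of this extension up to constants. Theorem 3 also limits every higher-order bias correction, unless further structure is assumed.

Several questions remain. The rates $r_p$ and $r_\mu$ are inputs, as in earlier doubly robust theorems, and our choice of $L$ uses a bound on $r_\mu$. The constant $k$ is chosen for ease of proof and is very conservative; we report no simulations or data analysis. Person-specific slopes on continuous covariates, in addition to a person-specific level, are not covered. Finally, the lower bound concerns marginal effects, and a fully conditional model may permit a weaker condition.

## REFERENCES

Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* 68, 29–51.

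Aumann, R. J. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Blackwell, M. and Yamauchi, S. (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

Bonhomme, S., Dano, K. and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. NBER Working Paper 31027.

Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association* 113, 1112–1121.

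Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226, 4–20.

Cheng, Z., Bell, L. and Qian, T. (2026). Efficient and globally robust causal excursion effect estimation. *Electronic Journal of Statistics* 20. arXiv:2311.16529.

Cui, F., Fowler, C., Cai, X., Onnela, J.-P., Baker, J. and Valeri, L. (2026). Proximal causal inference for time series from N-of-1 mobile device data. arXiv:2610.22647.

Czarnowske, D. and Stammann, A. (2026). Inference for fixed effects estimators when panels are unbalanced. arXiv:2607.10246.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72, 1295–1319.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

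Hansen, C. B. (2007). Asymptotic properties of a robust variance matrix estimator for panel data when T is large. *Journal of Econometrics* 141, 597–620.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Liu, X., Qian, T., Bell, L. and Chakraborty, B. (2024). Incorporating nonparametric methods for estimating causal excursion effects in mobile health with zero-inflated count outcomes. *Biometrics* 80. arXiv:2310.18905.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Qian, T., Yoo, H., Klasnja, P., Almirall, D. and Murphy, S. A. (2021). Estimating time-varying causal excursion effects in mobile health with binary outcomes. *Biometrika* 108, 507–527.

Shi, J. and Dempsey, W. (2025). A meta-learning method for estimation of causal excursion effects to assess time-varying moderation. *Biometrics*. arXiv:2306.16297.

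Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B* 23, 68–74.

Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory* 13, 667–678.

Yu, M., Lu, W., Yang, S. and Ghosh, P. (2023). A multiplicative structural nested mean model for zero-inflated outcomes. *Biometrika* 110, 519–536.

## APPENDIX A. Proof of Theorem 1

Fix an arm and a context, and omit their indices. For a given fold, let $\mathcal F_t$ be generated by the other folds and by all $(U_i,H_{it})$ in this fold. The fits, $e_t$, $J_t$, $D_{t-1}$ and $\gamma_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the pairs $(A_{it},Y_{it})$ in the fold are independent, with their conditional laws given $(U_i,H_{it})$.

Write $\eta_t=Y_t-\mu_t$, $u_t=u(\|D_{t-1}\|)$ and $\delta_t=\mathbb E(\xi_t\mid\mathcal F_t)$. Then $0\le\gamma_t\le1$, and
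$$\|\xi_t\|\le c_0J_t,\qquad\|\delta_t\|\le CJ_t|\hat p_t-p_t|,\qquad\mathbb E(e^{-B_t}\mid\mathcal F_t)\le e^{-\kappa J_t/2}. \tag{A.1}$$
We first prove two lemmas for the case $\omega>0$.

**Lemma 1.** *For each participant,*
$$\mathbb E\sum_tJ_tu_t^2\le C\Big\{\frac{T}{L^2}+\mathbb E\sum_tJ_t(\hat p_t-p_t)^2\Big\},\qquad \Pr\{\|D_T\|>C(L+\ell)\}\le T^{-2}.$$

*Proof.* Put $x_t=\|D_t\|$ and $\Phi(x)=\int_0^xu$. Nothing changes when $J_t=0$, so let $J_t=1$ and write $x=x_{t-1}$. If $x\le L/2$, then $x_t\le L$, and $\Phi(x_t)=\Phi(x)=u_t=0$.

Otherwise $(1-\gamma_tB_t)D_{t-1}$ has norm $x-B_tu_t\ge L/2$. The inequality $\|z+\xi\|\le\|z\|+\langle z,\xi\rangle/\|z\|+\|\xi\|^2/(2\|z\|)$ gives $x_t\le x+y$, where
$$y=-B_tu_t+\langle D_{t-1},\xi_t\rangle/x+c_0^2/L.$$
We have $|y|\le2k$ and $\mathbb E(y\mid\mathcal F_t)\le-\kappa u_t+\|\delta_t\|+c_0^2/L$.

The function $w$ is 1-Lipschitz and at least $k^2\ge4k$. Hence $\Phi''\le4k^3/w(x)^2$ almost everywhere within distance $2k$ of $x$. Since $\Phi$ is nondecreasing, Taylor's formula gives
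$$\Phi(x_t)-\Phi(x)\le u_ty+\frac{8k^5}{w(x)^2}=u_ty+\frac8k\Big(u_t+\frac{k^3}{L}\Big)^2\le u_ty+\frac\kappa2u_t^2+\frac{C}{L^2}.$$
Taking conditional expectations and applying Young's inequality, we obtain in all cases
$$\mathbb E\{\Phi(x_t)-\Phi(x_{t-1})\mid\mathcal F_t\}\le-\frac\kappa4J_tu_t^2+C(\|\delta_t\|^2+L^{-2}).$$
Sum over $t$ and use $\Phi\ge0=\Phi(0)$. This proves the first claim.

If $J_t=1$ and $x\ge2L$, then $x_t\le x-kB_t/2+c_0$. By (A.1) and $2c_0/k\le\kappa/2$, this gives $\mathbb E(e^{2x_t/k}\mid\mathcal F_t)\le e^{2x/k}$. If $x<2L$, then $x_t\le3L$. Induction yields $\mathbb Ee^{2x_T/k}\le(T+1)e^{6L/k}$, so
$$\Pr(x_T>3L+3k\ell/2)\le(T+1)e^{-3\ell}\le T^{-2}.\qquad\square$$

**Lemma 2.** *With $M=\sum_tJ_t$, the average over participants of $\mathbb E\{|\theta_T-\alpha|1(M\ge1)\}$ is at most $Cb$.*

*Proof.* The bound $2\omega$ is immediate. Put $M'=\sum_tB_t$. By (A.1), $\mathbb E\exp(\kappa M/2-M')\le1$. Thus $\Pr(M>4m/\kappa,\,M'\le m)\le e^{-m}$, and Assumption 4 gives
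$$\Pr(M\ge1,\;M'\le m)\le Cm/T\qquad(m\ge\ell). \tag{A.2}$$
The event $\{M'\le\ell\}$ therefore contributes at most $C\ell/T\le CT^{-1/2}$.

Cover its complement by the events $E_m=\{m/2<M'\le m\}$, for $m=2\ell,4\ell,\ldots$ below $2T$. There are at most $C\ell$ of them. Truncation does not increase the distance to $\alpha$, so on these events
$$|\theta_T-\alpha|\le\frac1{M'}\Big|\sum_tB_t\eta_t/\hat g_t\Big|+C\Big(\frac1{M'}\sum_tJ_te_t^2\Big)^{1/2}. \tag{A.3}$$

On $E_m$, the first sum equals the same sum stopped after $\lceil m\rceil$ times with $B_t=1$. Given $\mathcal F_t$ and $A_t$, its increments have mean zero, and second and fourth moments at most $CB_t$. Rosenthal's inequality for martingale differences (Hall and Heyde, 1980, Theorem 2.12) states that
$$\mathbb E\Big(\sum X_t\Big)^4\le C\,\mathbb E\Big\{\sum\mathbb E(X_t^2\mid\text{past})\Big\}^2+C\sum\mathbb EX_t^4.$$
The stopped sum thus has fourth moment at most $Cm^2$. By Hölder's inequality and (A.2), the first term of (A.3) contributes at most
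$$C\sum_m m^{-1/2}(m/T)^{3/4}\le CT^{-1/2}.$$

Finally, (A.2) gives $\mathbb E\{1(M'>\ell)/M'\}\le C\ell/T$. By Cauchy–Schwarz, the second term contributes at most $C(\ell T^{-1}\mathbb E\sum_tJ_te_t^2)^{1/2}$. By Jensen's inequality, its average over participants is at most $Cr_\mu\ell^{1/2}$. $\square$

*Proof of Theorem 1.* The two recursions imply
$$D_t(\theta_t-\alpha)-D_{t-1}(\theta_{t-1}-\alpha)=\xi_t(\theta_t-\alpha)-\gamma_tB_tD_{t-1}(Y_t^*-\alpha).$$
Also $Y_t^*-\alpha=(\eta_t+e_t)/\hat g_t$ when $B_t=1$. Direct subtraction in (2) gives
$$J_t\varphi_t(\hat\Gamma_t-\Gamma_t)=\xi_t(\theta_t-\alpha)-\xi_te_t/\hat g_t+B_t\eta_t(\hat\pi_t^{-1}-\pi_t^{-1})\varphi_t .$$
Summing over $t$ yields the exact identity
$$\sum_tJ_t\varphi_t(\hat\Gamma_t-\Gamma_t)=\sum_tX_t+\sum_t(\gamma_tB_tD_{t-1}-\delta_t)\frac{e_t}{\hat g_t}+D_T(\theta_T-\alpha), \tag{A.4}$$
where
$$X_t=B_t\eta_t\big\{(\hat\pi_t^{-1}-\pi_t^{-1})\varphi_t+\gamma_tD_{t-1}/\hat g_t\big\}-(\xi_t-\delta_t)e_t/\hat g_t .$$

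We bound the three terms of (A.4) in turn. If $\omega=0$, then $u_t=0$ and the third term vanishes, so the lemmas are not needed.

**Martingale term.** We have $\mathbb E(X_t\mid\mathcal F_t)=0$, so the $X_{it}$ within a fold are orthogonal. By Lemma 1,
$$\sum_{i,t}\mathbb E\|X_{it}\|^2\le C\sum_{i,t}\mathbb EJ_t\{(\hat p_t-p_t)^2+u_t^2+e_t^2\}\le CN(r_p^2+r_\mu^2+L^{-2}). \tag{A.5}$$
The sum of the $X_{it}$ therefore has expected norm at most $CN^{1/2}(r_p+r_\mu+L^{-1})$.

**Product term.** Each summand has norm at most $CJ_t(u_t+|\hat p_t-p_t|)|e_t|$. By Cauchy–Schwarz and Lemma 1, these norms have total expectation at most $CN(r_p+L^{-1})r_\mu$.

**Terminal term.** We have $\|D_T\|\le c_0M\le c_0T$ and $|\theta_T-\alpha|\le2\omega$. The two lemmas give
$$\sum_i\mathbb E\|D_T(\theta_T-\alpha)\|\le Cn\{(L+\ell)b+\omega/T\}\le Cn(L+\ell)b .$$

It remains to obtain uniformity in $\beta$. We have $e^{-S_t^\top\beta}=\langle\varphi(S_t),\varphi(-\beta)\rangle$, and the first two derivatives of $\varphi$ are bounded on compact sets. Every entry on the left of (4) is therefore a finite sum of inner products between bounded vectors and the averages $\mathbb P_NJ_t\varphi_t(\hat\Gamma_t-\Gamma_t)$. Adding the three bounds and dividing by $N$ proves (4). $\square$

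## APPENDIX B. Proof of Theorem 2

**Rate.** The average $\mathbb P_NI_t\varphi_t(\Gamma_{1,t}-\mu_{1,t})$ has orthogonal terms and is $O_P(N^{-1/2})$. Together with Theorem 1, this gives $\sup_\Theta\|\hat G-\bar G\|=o_P(1)$. The map $\bar G$ is uniformly Lipschitz. Since $\mu_{1,t}\ge0$, it also satisfies $\bar G(\beta)\succeq c\,\bar G(\beta_0)$ on $\Theta$ for some $c>0$.

With probability tending to one, the criterion is thus strongly convex with a fixed modulus. Using (5) and $\varepsilon_N\ge N^{-1/2}$, we get
$$\|\hat\beta-\beta_0\|\le C\|\mathbb P_N\hat\psi_t(\beta_0)\|=O_P(\varepsilon_N+\rho)=O_P(\varepsilon_N+\Delta).$$
This proves (a).

**Asymptotic normality.** With probability tending to one, $\hat\beta$ is interior and solves $\mathbb P_N\hat\psi_t(\hat\beta)=0$. Integrating the Hessian from $\beta_0$ to $\hat\beta$ gives
$$\hat\beta-\beta_0=\{G+o_P(1)\}^{-1}\Big\{N^{-1}\sum_i\Psi_i+O_P(\rho)\Big\}. \tag{B.1}$$
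Under (b), $\rho=o(\varepsilon_N)$. Every subsequence has a further subsequence on which $n$ is constant or tends to infinity. In both cases $(ns^2)^{-1/2}\sum_i\Psi_i\to\operatorname{MVN}(0,\Sigma)$. For constant $n$ this follows from Assumption 5 and independence. For $n\to\infty$ it follows from Lindeberg's theorem and uniform integrability. This proves (b).

**Coverage.** Use (A.5) for the first term of (A.4). For the other two, bound a sum of squared norms by the square of the sum of norms. This gives
$$\sum_i\sup_{\beta\in\Theta}\Big\|\sum_t(\hat\psi_{it}-\psi_{it})(\beta)\Big\|^2=O_P(N^2\rho^2)=o_P(ns^2).$$

Suppose first that $n\to\infty$. Then
$$\sum_i\Big\|\sum_t\psi_{it}(\hat\beta)-\Psi_i\Big\|^2\le C\|\hat\beta-\beta_0\|^2\sum_i\Big(\sum_tI_t|\Gamma_{1,t}|\Big)^2=O_P(s^2)=o_P(ns^2).$$
The weak law for uniformly integrable arrays gives $(ns^2)^{-1}\sum_i\hat\Psi_i\hat\Psi_i^\top\to\Sigma$. The studentized error is therefore asymptotically standard normal, and the $t_{n-1}$ quantiles tend to normal quantiles.

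Suppose instead that $n$ is constant. The matrix $\bar G(\beta_0)$ is an average of $n$ independent, identically distributed bounded matrices, and it converges to a constant. Each of them therefore converges to $G$. Expanding within each participant and using (B.1), we get
$$\hat\Psi_i=\Psi_i-n^{-1}\sum_{i'}\Psi_{i'}+o_P(s).$$
The studentized error converges to the one-sample $t$ statistic of $n$ independent centered normal variables. This proves (c). $\square$

## APPENDIX C. Proof of Theorem 3

Put $b_0=\min(\omega,T^{-1/2})$ and $\zeta=b_0/16$. Since $b\le b_0+r_\mu\ell^{1/2}$ and $r_p\ge(\ell/T)^{1/2}$,
$$\Delta\le C\max\{r_pr_\mu,\;(b_0r_\mu/T)^{1/2},\;b_0\ell/T\}.$$
Unless $\zeta/T\le r_\mu\le\zeta$, the middle term is at most a constant times one of the others. We construct a pair of laws for each term and choose the pair with the largest separation. Throughout, $\hat p_t=1/2$ and $\hat g_{a,t}=1$.

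### C.1 The Product Term

Let $U=(U_1,\dots,U_T)$ consist of independent fair signs, with $I_t=1$, $\alpha=0$ and $\hat f=1/2$. Under $P$, take $p_t=\mu_{a,t}=1/2$. Under $P'$, take
$$p_t=\tfrac12-\tfrac14r_pU_t,\qquad\mu_{0,t}=\tfrac12,\qquad\mu_{1,t}=\tfrac12+\tfrac18r_\mu(U_t+r_p/2).$$
Under $P'$ we have $\mathbb E(U_t\mid A_t=1)=-r_p/2$. The observed treatments and outcomes are therefore independent fair coins under both laws. Assumptions 1–4 hold, and the effects are $0$ and $\log(1+r_pr_\mu/8)$.

### C.2 Two Explanations of One Observed Law

From now on $\zeta>0$. We specify a hidden variable through its posterior martingale, as in the splitting lemma of Aumann and Maschler (1995).

Let $Q$ be a law of the observed record, revealed one variable at a time. Let $x$ be a $Q$-martingale with values in $(-1,1)$. Attach a sign $U$ whose conditional mean given the whole record is the final value of $x$. The observed law remains $Q$. By Bayes' formula, given $U$ and the past, the probability of the next observation is its $Q$-probability times
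$$(1+Ux_{\rm after})/(1+Ux_{\rm before}). \tag{C.1}$$
Draw $U$ first, and generate each observation from (C.1) with independent noise. This defines potential outcomes that satisfy Assumption 1.

Under $Q$, everyone starts available and dropout is permanent. At an available time, $A_t$ is a fair coin. In either arm, $Y_t$ is Bernoulli with mean $q_t=1/2+\zeta x_t$, where $x_t$ is the value of $x$ just before $A_t$. The martingale $x$ starts at zero and moves only when a treated outcome is revealed, by the rule
$$x\mapsto x+\zeta(1-x^2)\frac{Y_t-q_t}{q_t(1-q_t)}. \tag{C.2}$$
For $\sigma=\pm1$, this multiplies $1+\sigma x$ by
$$1+\zeta(\sigma-x)\frac{Y_t-q_t}{q_t(1-q_t)}\ge\frac12.$$
Thus (C.2) preserves $(-1,1)$. By (C.1), it makes the treated outcome Bernoulli with mean $q_t+\zeta(U-x)$ given $U$. Each update has conditional mean zero and conditional variance at most $8\zeta^2$.

Let $P$ be the law built from $x$. It has $p_t=1/2$, $\mu_{1,t}=1/2+\zeta U$ and $\mu_{0,t}=q_t$. Take $\hat f_1=1/2$, $\hat f_0=q_t$, $\alpha_1=\zeta U$ and $\alpha_0=0$. Both nuisance errors vanish. The effect is zero, because $\mathbb E(\mu_{1,t}\mid H_t)=q_t$.

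Build $P'$ from a second $Q$-martingale $x'$ with the following moves:

- When $A_t$ is revealed, it moves by $-\tau_t$ if $A_t=1$ and by $+\tau_t$ otherwise, where $\tau_t$ is a function of $H_t$.
- At a treated outcome it follows (C.2), with the same $q_t$. At an untreated outcome it stays fixed.
- When availability is revealed, it may make a move with mean zero.

Write $d=x'-x$. Under $P'$, formula (C.1) gives $\mu_{0,t}=q_t$ and $\mu_{1,t}=q_t+\zeta(U-x'_t+\tau_t)$. Consequently,
$$p_t-\frac12=-\frac{U\tau_t}{2(1+Ux_t')},\qquad e_{0,t}=0,\qquad e_{1,t}=\zeta(\tau_t-d_t). \tag{C.3}$$
Since $\mathbb E(U\mid H_t)=x'_t$ under $P'$, the effect at time $t$ is
$$\log\Big\{1+\zeta\,\frac{\mathbb E_Q(\tau_t\mid I_t=1)}{\mathbb E_Q(q_t\mid I_t=1)}\Big\}. \tag{C.4}$$
It remains to choose $\tau_t$ and the dropout rule.

### C.3 The Middle Term

Suppose that $\zeta/T\le r_\mu\le\zeta$. Put $W=r_\mu/(16\zeta)$ and $\tau=(W/T)^{1/2}/4$, so that $\tau\le W\le1/16$. Start with $x'_1=0$ and take $\tau_t=\tau q_t$. After each outcome, apply the following rule.

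1. If $|x|>1/4$, the participant drops out.
2. Otherwise, if $|d|>W$, perform a *reset*. The participant drops out with probability $4|d|$. The gap $d$ moves to $\operatorname{sign}(d)/4$ on dropout and to $0$ on survival. This move has mean zero.
3. In all other cases the participant stays.

At available times, $|x|\le1/4$ and $|d|\le W$. After the treatment, $|d|\le2W$. A treated outcome multiplies $d$ by
$$1-\zeta(x+x')\frac{Y_t-q_t}{q_t(1-q_t)},$$
which has absolute value at most $3/2$. Hence $4|d|\le3/4$ at a reset, and the construction is well defined. By (C.3), $|p_t-1/2|\le\tau\le\min(r_p,1/4)$ and $|e_{1,t}|\le2\zeta W\le r_\mu$.

We next check Assumption 4. By Chebyshev's inequality, rule 1 ends the record within $m$ steps with probability at most $128\zeta^2m\le m/T$.

For rule 2, track $d^2$ and set it to zero at every reset or dropout. The treatment and outcome moves have mean zero, so together they raise its conditional mean by at most $\tau^2+32\zeta^2W^2$. A reset lowers it by $d^2$, which is at least $W/4$ times the dropout probability at that reset. The chance of dropout under rule 2 within $m$ steps is therefore at most
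$$4m(\tau^2+32\zeta^2W^2)/W\le m/T.$$

By (C.4), the effect under $P'$ equals $\log(1+\zeta\tau)$ at every $t$. Since $\zeta\tau=(\zeta r_\mu/T)^{1/2}/16$, this gives the middle term.

### C.4 The Logarithmic Term

Here the gap is carried along runs of untreated decision points, during which no treated outcome can reveal it. Put $\nu=\lceil\log_2T\rceil$ and $\lambda=1-2/T$. Choose $T_0\ge8$ so that $\lambda^{-\nu}\le2$ for $T\ge T_0$. Let $\chi$ be the distribution on $\{0,\dots,\nu-1\}$ with $\chi_r\propto(2\lambda)^{-r}$, and define $h$ by
$$1-h=2\lambda\chi_0=\frac{1-4/T}{1-(2\lambda)^{-\nu}}.$$
Since $(2\lambda)^{-\nu}\le2/T$, we have $2/T\le h\le4/T$ and $\chi_0\ge1/4$.

Draw an observed baseline counter $R_1\sim\chi$. After an untreated time, the counter increases by one, and the participant drops out if it reaches $\nu$. After a treated time, the participant drops out with probability $h$; otherwise the counter returns to zero. The identities $\chi_{r-1}/2=\lambda\chi_r$ and $(1-h)/2=\lambda\chi_0$ give, by induction,
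$$Q(I_t=1,R_t=r)=\lambda^{t-1}\chi_r. \tag{C.5}$$
Assumption 4 follows from $1-\lambda^m\le2m/T$.

Let $m_t$ be the number of treated times before $t$. Let $V_m$ be the mean of $1-x^2$ after $m$ updates (C.2), so that $V_m\ge1-8\zeta^2T\ge1/2$ for $m\le T$. We maintain, at every available time,
$$d_t=\tau_t=\vartheta_t(1-x_t^2),\qquad\vartheta_t=\frac{2^{R_t}}{32\,T\,V_{m_t}}. \tag{C.6}$$

Start $x'$ at the value required by (C.6). An untreated time doubles the gap, as (C.6) requires. A treated time sets the gap to zero, and the outcome leaves it at zero. At the dropout decision that follows, give survivors the gap in (C.6), and give dropouts $-(1-h)/h$ times that gap. This move has mean zero.

Every gap has the form $\vartheta(1-x^2)$ with $|\vartheta|\le1/8$. Since
$$1+\sigma x'=(1+\sigma x)\{1+\vartheta(\sigma-x)\}\qquad(\sigma=\pm1),$$
the process $x'$ stays in $(-1,1)$. By (C.3), $e_{1,t}=0$ and $|p_t-1/2|\le2\vartheta_t\le1/4$. Also,
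$$\mathbb EI_t(p_t-1/2)^2\le\frac4{(16T)^2}\sum_r\chi_r4^r\le\frac1{16T}\le r_p^2 .$$

Under $Q$, the process $(R_t,A_t,I_t)$ evolves without reference to the outcomes. Given its path, $x_t$ has mean zero and $1-x_t^2$ has mean $V_{m_t}$. Thus $\mathbb E_Q(q_t\mid I_t=1)=1/2$, and (C.5) gives
$$\mathbb E_Q(\tau_t\mid I_t=1)=\frac1{32T}\sum_r\chi_r2^r=\frac{\chi_0}{32T}\sum_{r=0}^{\nu-1}\lambda^{-r}\ge\frac{\nu}{128T}.$$
This does not depend on $t$. By (C.4), model (1) holds under $P'$ with an effect of at least $cb_0\ell/T$.

### C.5 Oracle Regularity

In C.1 the oracle scores and the summands of $\bar G$ are bounded, independent and identically distributed over all $(i,t)$. Assumption 5 holds along any subsequence on which their first two moments converge.

In C.3 and C.4 the separation is $O(1/T)$. If one of these pairs is chosen and $N^{1/2}\Delta$ stays away from zero, then $n\ge c'T$ for some $c'>0$. Hence $n\to\infty$.

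Under both laws, $|e^{-\beta_0}\mu_{1,t}-\mu_{0,t}|\le CT^{-1/2}$. Thus $\Psi$ is a martingale with bounded increments plus a term bounded by $CT^{1/2}$. It follows that $\mathbb E\Psi^4\le CT^2$, which gives uniform integrability with $s^2=T$.

Finally, $\bar G(\beta_0)$ is an average of $n$ independent bounded variables. Their mean is bounded away from zero, because $\mu_{1,t}\ge1/4$ and dropout within $m$ steps has probability at most $2m/T$. Assumption 5 therefore holds along any subsequence on which this mean and $\operatorname{var}(\Psi)/T$ converge under both laws. $\square$
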